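# WEAK CONVERGENCE WITHOUT ASYMPTOTIC REGULARITY: THE EXACT WEIGHT CONDITION FOR A TWO-SEQUENCE FIXED POINT ITERATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the two-sequence Halpern-type iteration of Ogwo, Iyiola and Shehu with its anchor removed and with arbitrary exchange weights in $[0,1]$. We prove that it converges weakly to a fixed point, from every starting index and for every nonexpansive mapping of a Hilbert space that has a fixed point, if and only if it does so for plane rotations. This property is equivalent to the divergence of an explicit family of series. We then construct weights with this property and a nonexpansive mapping of $\ell^2$ for which every residual is at least $1$. Thus the iterates converge weakly although no subsequence of them is an approximate fixed point sequence.

Keywords. Nonexpansive mappings, Krasnoselskii–Mann iteration, Weak convergence, Asymptotic regularity.

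2020 Mathematics Subject Classification: 47H09, 47H10, 47J26.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $T:H\to H$ is a nonexpansive mapping whose fixed point set $F(T)$ is nonempty. A standard way to approximate a point of $F(T)$ is the *Krasnoselskii–Mann iteration*

$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kTx_k. \tag{1.1}$$

If $\sum_k\alpha_k(1-\alpha_k)=\infty$, then (1.1) is *asymptotically regular*, that is, $\|x_k-Tx_k\|\to0$ (Groetsch [9]), and it converges weakly (Reich [14]). Plane rotations show that this condition is sharp.

Ogwo, Iyiola and Shehu [12] introduced two methods in which the iterate is mixed symmetrically with an auxiliary sequence. Deleting the anchor from their Halpern-type method [12, Algorithm 3.5] leaves

$$x_{k+1}=T\big((1-\gamma_k)x_k+\gamma_ks_k\big),\qquad s_{k+1}=(1-\gamma_k)s_k+\gamma_kx_k. \tag{1.2}$$

Their other method uses the same exchange, with a step of (1.1) in place of $T$. Both are analyzed with weights bounded away from $0$ and $1$. In (1.2) there is no anchor and $T$ is not averaged, so any convergence must come from the exchange. We ask: *for exactly which weights does the exchange alone force convergence?*

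The answer must depend on the arithmetic of the indices. If $\gamma_k=\frac12$ at indices separated by gaps $n_0,n_1,\dots$ and $\gamma_k=0$ elsewhere, then (1.2) becomes

$$v_{j+1}=\tfrac12\big(v_j+T^{n_j}v_j\big). \tag{1.3}$$

Iterations of this type were studied, for wider classes of mappings, by Schu [15] when $n_j=j$, and by Bruck, Kuczumow and Reich [3] and Kozlowski [11] when $n_{j+1}=n_j+1$ holds on a set of indices with bounded gaps. Those proofs pass through asymptotic regularity. The ergodic theorems of Baillon [1] and Brézis and Browder [2] average a single orbit and do not feed the averages back into $T$. For averaging schemes applied to matrices, see [7]. We know of no earlier necessary and sufficient condition for (1.2) or (1.3) with nonlinear $T$.

Theorem 3.6 gives such a condition, with convergence required from every starting index. The series in it resembles the structure constants in the local limit theory of Dolgopyat and Sarig [5]. The proof uses an asymptotic form of the classical fact that nonexpansive dynamics is isometric on recurrent orbits [4, 6]. It avoids asymptotic regularity, and Theorem 3.9 shows that it has to: under the condition, the residuals can stay bounded away from zero. Like the example of Genel and Lindenstrauss [8], ours drifts ever more slowly through new coordinates.

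Section 2 collects four lemmas. Section 3 proves the criterion and constructs the example. Section 4 summarizes the results.

## 2. PRELIMINARIES

We write $\rightharpoonup$ for weak convergence and $\mathbb T$ for the unit circle. The space $H\times H$ carries the product inner product. Recall that $F(T)$ is convex.

**Lemma 2.1.** [13] Let $(u_k)$ be a sequence in a Hilbert space and $C$ a nonempty subset. If $\|u_k-u\|$ converges for each $u\in C$ and all weak cluster points of $(u_k)$ lie in $C$, then $(u_k)$ has a weak limit in $C$.

**Lemma 2.2.** (Herglotz; see [10]) If a real symmetric positive semidefinite matrix $(g_{ij})_{i,j\ge0}$ satisfies $g_{i+1,j+1}=g_{ij}$, then $g_{ij}=\int_{\mathbb T}z^{i-j}\,d\sigma$ for a finite positive measure $\sigma$.

The next lemma is the familiar contraction of Hellinger distance under a Markov kernel.

**Lemma 2.3.**(i) For a countable stochastic matrix $Q$, possibly rectangular, define $(\Gamma_Qx)_t:=(\sum_sx_s^2Q_{st})^{1/2}$. Then $\Gamma_Q$ is a norm-preserving nonexpansive map between the corresponding $\ell^2$ spaces.

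(ii) If corresponding rows of $Q$ and $Q'$ are within $2\varepsilon$ in $\ell^1$, then $\|\Gamma_Qx-\Gamma_{Q'}x\|\le\sqrt{2\varepsilon}\,\|x\|$.

*Proof.* The rows sum to $1$, so norms are preserved. The triangle inequality gives $|(\Gamma_Qx)_t-(\Gamma_Qy)_t|^2\le\sum_s(x_s-y_s)^2Q_{st}$, and summing over $t$ proves (i). For (ii), use $(\sqrt a-\sqrt b)^2\le|a-b|$. $\square$

**Lemma 2.4.** For $\lambda>0$, send $(v,a)\in\mathbb R^2$ to $(v',a',d)$, where $(v',a')$ is its projection onto the half-plane $\{v\le\lambda a\}$ and $d$ is its distance from that half-plane. This map is nonexpansive and norm-preserving. If $v,a\ge0$, then

$$a\le a'\le a+\lambda v,\qquad 0\le v'\le\min\{v,\lambda a'\}. \tag{2.1}$$

*Proof.* Projections are firmly nonexpansive, and a projection onto a cone is orthogonal to its remainder. This gives the first assertion. The formula $(v',a')=(v,a)-\frac{(v-\lambda a)_+}{1+\lambda^2}(1,-\lambda)$ gives (2.1). $\square$

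## 3. PROPOSED CRITERION

Given weights $\gamma_k\in[0,1]$, define

$$\mu_k:=1-|1-2\gamma_k|,\qquad \chi_k:=(-1)^{\#\{i<k\,:\,\gamma_i>1/2\}},\qquad D_k:=\chi_1+\dots+\chi_k,$$

$$W_{kl}:=\mu_k\mu_l\prod_{k<i<l}(1-\mu_i),\qquad k<l.$$

If no weight exceeds $\frac12$, then simply $D_k=k$.

**Assumption 3.1.** For every $\theta\in(0,\pi)$,

$$\sum_{k<l}W_{kl}\sin^2\big((D_l-D_k)\theta\big)=\infty. \tag{3.1}$$

**Algorithm 3.2.** *Anchor-free exchange iteration.* **Initialization:** Choose an index $j\ge0$ and $x_j,s_j\in H$.

**Iteration:** For $k\ge j$, set

$$\begin{cases}w_k=(1-\gamma_k)x_k+\gamma_ks_k,\\ x_{k+1}=Tw_k,\\ s_{k+1}=(1-\gamma_k)s_k+\gamma_kx_k.\end{cases}$$

We allow every starting index because weights equal to $\frac12$ can annihilate a particular rotation in finitely many steps. Telescoping gives

$$\sum_{l>k}W_{kl}\le\mu_k,\qquad\sum_{k<l}W_{kl}\le\mu_l, \tag{3.2}$$

so Assumption 3.1 implies $\sum_k\mu_k=\infty$.

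It is convenient to relabel the two sequences. Let $U_k=(X_k,Y_k)$ be $(x_k,s_k)$ if $\chi_k=1$, and $(s_k,x_k)$ otherwise. Put $m_k:=\mu_k/2$. One step first applies the matrix

$$M_k:=\begin{pmatrix}1-m_k&m_k\\ m_k&1-m_k\end{pmatrix}.$$

It then applies $T$ to the first coordinate if $\chi_{k+1}=1$, and to the second otherwise. Thus $D_l-D_k$ is the difference between the numbers of applications of $T$ to the two coordinates between times $k$ and $l$.

With $q_k:=\gamma_k(1-\gamma_k)=m_k(1-m_k)$, we have

$$\langle M_k(X,Y),M_k(X',Y')\rangle=\langle(X,Y),(X',Y')\rangle-2q_k\langle X-Y,X'-Y'\rangle. \tag{3.3}$$

Write $d_k:=\|X_k-Y_k\|$. For $p\in F(T)$, it follows that

$$\|U_{k+1}-(p,p)\|^2\le\|U_k-(p,p)\|^2-2q_kd_k^2. \tag{3.4}$$

In particular, $(U_k)$ is bounded and $\sum_km_kd_k^2<\infty$.

**Lemma 3.3.** Let $\theta\in(0,\pi)$, and let $T$ be multiplication by $e^{2i\theta}$ on $\mathbb C$. All trajectories of Algorithm 3.2 tend to $0$ if and only if (3.1) holds for this $\theta$.

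*Proof.* Put $u_k:=e^{-ik\theta}(e^{-iD_k\theta}X_k,\,e^{iD_k\theta}Y_k)$. Let $P_k$ be the orthogonal projection of $\mathbb C^2$ onto the line $L_k$ spanned by $(e^{-iD_k\theta},e^{iD_k\theta})$, and let $e_k:=\operatorname{dist}(u_k,L_k)$. Then

$$u_{k+1}=(1-\mu_k)u_k+\mu_kP_ku_k,\qquad\|u_{k+1}\|^2=\|u_k\|^2-\mu_k(2-\mu_k)e_k^2. \tag{3.5}$$

A unit vector of $L_k$ has distance $\rho_{kl}:=|\sin((D_l-D_k)\theta)|$ from $L_l$.

Suppose that a trajectory starting at $j$ does not tend to $0$. Then $\|u_k\|\ge c>0$ for all $k\ge j$, and $\sum\mu_ke_k^2<\infty$. Since $\|P_ku_k\|\ge c-e_k$, comparing $P_ku_k$ with $u_l$ yields

$$c\rho_{kl}\le2e_k+e_l+\sum_{k<i<l}\mu_ie_i,\qquad j\le k<l. \tag{3.6}$$

Let $b_{kl}:=\sum_{k<i<l}\mu_i$. Then $W_{kl}b_{kl}\le\mu_k\mu_l\exp(-b_{kl}/2)$. By Cauchy–Schwarz,

$$\sum_{j\le k<l}W_{kl}\Big(\sum_{k<i<l}\mu_ie_i\Big)^2\le\sum_{i>j}\mu_ie_i^2\Big(\sum_{k<i}\mu_k\exp(-b_{ki}/2)\Big)\Big(\sum_{l>i}\mu_l\exp(-b_{il}/2)\Big).$$

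Each inner sum on the right is at most $\int_0^\infty\exp((1-t)/2)\,dt$. Together with (3.2) and (3.6), this shows that the series in (3.1) converges. Its terms with $k<j$ contribute at most $j$.

Conversely, suppose that the series converges. By (3.5), it suffices to find $j$ and a unit vector $u_j$ for which $\sum_{l\ge j}\mu_le_l^2<\frac12$. This is immediate if $\sum\mu_l<\infty$.

Otherwise, take $j$ large, and start from a unit vector $u_j\in L_k$ with $k<j$. Iterating (3.5) expresses $u_l$ as the convex combination

$$u_l=\prod_{j\le i<l}(1-\mu_i)\,u_j+\sum_{j\le h<l}\mu_h\prod_{h<i<l}(1-\mu_i)\,P_hu_h.$$

Convexity of the squared distance gives

$$\sum_{l\ge j}\mu_le_l^2\le\sum_{l\ge j}\mu_l\prod_{j\le i<l}(1-\mu_i)\,\rho_{kl}^2+\sum_{j\le h<l}W_{hl}\rho_{hl}^2.$$

Average over $k<j$ with the weights $\mu_k\prod_{k<i<j}(1-\mu_i)$, whose total is at least $\frac12$ for large $j$. For some $k$, the right side is then at most $2\sum_{l\ge j}\sum_{h<l}W_{hl}\rho_{hl}^2$. This tends to $0$ as $j\to\infty$. $\square$

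Our substitute for the residual is

$$\nu(v):=\inf_{n\ge1}\|v-T^nv\|.$$

The function $\nu$ is $2$-Lipschitz and satisfies $\nu(Tv)\le\nu(v)$.

**Lemma 3.4.** Under Assumption 3.1, the sequences of Algorithm 3.2 satisfy $\nu_k:=\max\{\nu(X_k),\nu(Y_k)\}\to0$.

*Proof.* For $k<l$, put $E_{kl}:=\sum_{k\le i<l}m_id_i$. Let $a$ and $b$ count the applications of $T$ to the two coordinates between times $k$ and $l$. By induction, $\|X_l-T^aX_k\|\le E_{kl}$ and $\|Y_l-T^bY_k\|\le E_{kl}$. Consequently,

$$\nu_l\le\nu_k+2E_{kl}, \tag{3.7}$$

$$\nu_l\le d_k+d_l+4E_{kl}\quad\text{if }D_l\ne D_k, \tag{3.8}$$

$$d_l\le(1-2m_k)d_k+2E_{k+1,l}\quad\text{if }D_l=D_k. \tag{3.9}$$

For (3.8), observe that $a\ne b$, so $\nu(T^aX_k)\le\|T^aX_k-T^bX_k\|\le d_k+d_l+2E_{kl}$, and similarly for $\nu(T^bY_k)$. For (3.9), start the comparison from $M_kU_k$.

Fix $\delta>0$ and let $J:=\{k:d_k>\delta\}$. Since $\sum m_kd_k^2<\infty$, both $\sum_Jm_k$ and $\sum_Jm_kd_k$ are finite. Choose $j'$ with $\sum_{k\in J,\,k\ge j'}m_kd_k\le\delta$. Because $\sum m_k=\infty$, infinitely many indices $k\ge j'$ lie outside $J$. List them as $k_0<k_1<\cdots$.

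Call $k_n$, $n\ge1$, a *switch* if $D_{k_n}\ne D_{k_{n-1}}$. There is at least one switch. Otherwise each nonzero term of (3.1) would have an index below $j'$ or in $J$, and the series would converge by (3.2). At a switch, $E_{k_{n-1},k_n}\le\frac32\delta$, so (3.8) gives $\nu_{k_n}\le8\delta$.

Let $l$ be later than the first switch. Let $k_r$ be the last switch not exceeding $l$, and let $k_s$ be the last listed index not exceeding $l$. For $r\le n<s$, (3.9) gives

$$m_{k_n}d_{k_n}\le\tfrac12(d_{k_n}-d_{k_{n+1}})+E_{k_n+1,k_{n+1}}.$$

These terms sum to at most $\frac32\delta$. Adding the term at $k_s$ and those in $J$, we obtain $E_{k_r,l}\le3\delta$. Hence $\nu_l\le14\delta$ by (3.7). $\square$

The weak limits in the next lemma are not assumed to form an orbit of $T$.

**Lemma 3.5.** Suppose that $T0=0$, that $(v_k)$ is bounded, and that $\nu(v_k)\to0$. Along a subsequence, $T^iv_k\rightharpoonup a_i$ for every $i\ge0$, and the following hold.

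(i) There is a finite positive measure $\sigma$ on $\mathbb T$ such that the linear map $A(\sum c_iz^i):=\sum c_ia_i$ satisfies $\|Af\|^2\le\int|f|^2d\sigma$ for all real polynomials $f$.

(ii) $\|Tv\|^2-2\langle Tv,a_{i+1}\rangle\le\|v\|^2-2\langle v,a_i\rangle$ for all $v\in H$ and $i\ge0$.

(iii) The Cesàro means of $(a_i)$ converge strongly to a point $\bar a\in F(T)$, and $\langle a_0,p\rangle=\langle\bar a,p\rangle$ for all $p\in F(T)$.

*Proof.* For $v\in H$, the function $\varphi(t):=\|T^{i+t}v-T^{i'+t}v\|$ is nonincreasing, and $\varphi(0)-\varphi(n)\le2\|v-T^nv\|$ for each $n\ge1$. Therefore $0\le\varphi(0)-\varphi(1)\le2\nu(v)$. In the same way,

$$0\le\|T^iv-p\|-\|T^{i+1}v-p\|\le\nu(v),\qquad p\in F(T). \tag{3.10}$$

Pass to a diagonal subsequence along which all weak limits $a_i$ and all limits $g_{ii'}:=\lim_k\langle T^iv_k,T^{i'}v_k\rangle$ exist. The two estimates, with $p=0$, show that $g_{i+1,i'+1}=g_{ii'}$. Lemma 2.2 and weak lower semicontinuity of the norm give (i).

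For (ii), expand $\|Tv-T^{i+1}v_k\|^2\le\|v-T^iv_k\|^2$ and pass to the limit.

The polynomials $(1+z+\dots+z^{n-1})/n$ converge in $L^2(\sigma)$ to the indicator of $\{1\}$, so $\bar a$ exists by (i). Averaging (ii) over $i$ gives $\|Tv-\bar a\|\le\|v-\bar a\|$ for all $v$. Taking $v=\bar a$ shows that $\bar a\in F(T)$. Finally, (3.10) for $p$ and for $0$ gives $\langle a_{i+1}-a_i,p\rangle=0$. $\square$

**Theorem 3.6.** For weights $(\gamma_k)\subset[0,1]$, the following are equivalent.

(a) For every real Hilbert space, every nonexpansive $T$ with $F(T)\ne\emptyset$, every starting index and every starting pair, both sequences of Algorithm 3.2 converge weakly to the same point of $F(T)$.

(b) The conclusion of (a) holds for all rotations of the plane.

(c) Assumption 3.1 holds.

*Proof.* Clearly (a) implies (b), and (b) implies (c) by Lemma 3.3.

Assume (c), and translate so that $T0=0$. By (3.4), $R:=\lim\|U_k\|$ exists. Let $(a_0,b_0)$ be a weak cluster point of $(U_k)$. By Lemma 3.4, we may apply Lemma 3.5 to both coordinates along a common set of indices $\mathcal K$ on which $U_k\rightharpoonup(a_0,b_0)$. Denote the resulting objects by $a_i,A,\sigma,\bar a$ and $b_i,B,\sigma',\bar b$. Put $c:=\frac12(\bar a+\bar b)\in F(T)$. By Lemma 3.5(iii),

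$$\langle a_0+b_0,c\rangle=2\|c\|^2. \tag{3.11}$$

We compare $(U_l)$ with a linear iteration. Let $Z_k$ be $\operatorname{diag}(z,1)$ if $\chi_{k+1}=1$, and $\operatorname{diag}(1,z)$ otherwise. Fix $j\in\mathcal K$. For $l\ge j$, set

$$\Pi_l(z):=Z_{l-1}M_{l-1}\cdots Z_jM_j,\qquad V_l:=\big(A\Pi_l^{11}+B\Pi_l^{12},\ A\Pi_l^{21}+B\Pi_l^{22}\big).$$

Then $V_j=(a_0,b_0)$. On $\mathbb T$, the matrices $\Pi_l(z)$ are contractions. They tend to $0$ for $z\ne1$ by Lemma 3.3. All entries of $\Pi_l(1)$ tend to $\frac12$, because $\sum\mu_k=\infty$. Dominated convergence and Lemma 3.5(i) now give

$$V_l\to(c,c)\quad\text{strongly}. \tag{3.12}$$

Let $\Delta_l$ be the first coordinate of $V_l$ minus the second. Applying (3.3) to column $r$ of $\Pi_l(z)$ and telescoping gives $\sum_{l\ge j}2q_l|\Pi_l^{1r}-\Pi_l^{2r}|^2\le1$ on $\mathbb T$. By Lemma 3.5(i),

$$\sum_{l\ge j}2q_l\|\Delta_l\|^2\le C^2:=2\sigma(\mathbb T)+2\sigma'(\mathbb T), \tag{3.13}$$

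and $C$ does not depend on $j$.

Define $\Phi_l:=\|U_l\|^2-2\langle U_l,V_l\rangle$. Each coordinate of $M_lV_l$ is a convex combination of the vectors $a_i$ and $b_i$. To obtain $V_{l+1}$, we raise these indices by one in the coordinate on which $T$ acts. Lemma 3.5(ii) and (3.3) therefore give

$$\Phi_{l+1}\le\|M_lU_l\|^2-2\langle M_lU_l,M_lV_l\rangle\le\Phi_l+4q_ld_l\|\Delta_l\|.$$

By (3.13) and Cauchy–Schwarz,

$$\Phi_l\le\|U_j\|^2-2\langle U_j,(a_0,b_0)\rangle+2C\Big(\sum_{k\ge j}2q_kd_k^2\Big)^{1/2}.$$

Let first $l\to\infty$ and then $j\to\infty$, both in $\mathcal K$. Using (3.11) and (3.12), we obtain

$$R^2-4\|c\|^2\le R^2-2\|a_0\|^2-2\|b_0\|^2.$$

Hence, by (3.11) again,

$$\|a_0-c\|^2+\|b_0-c\|^2=\|a_0\|^2+\|b_0\|^2-2\|c\|^2\le0.$$

So every weak cluster point of $(U_k)$ lies in $\{(p,p):p\in F(T)\}$. Lemma 2.1 and (3.4) yield (a). $\square$

**Corollary 3.7.**
(i) Property (a) holds if $\sum_k\min\{\mu_k,\mu_{k+1}\}=\infty$. For monotone $(\gamma_k)$, it is equivalent to $\sum_k\gamma_k(1-\gamma_k)=\infty$.

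(ii) Let $(n_j)$ be positive integers. Iteration (1.3) converges weakly to a fixed point, for all $H$ and $T$ as in (a) and all starting indices and points, if and only if $\sum_j\sin^2(n_j\theta)=\infty$ for every $\theta\in(0,\pi)$.

*Proof.* (i) If (3.1) fails, some trajectory in Lemma 3.3 does not tend to $0$. Then (3.6) with $l=k+1$ gives $\sum\min\{\mu_k,\mu_{k+1}\}<\infty$. For the second assertion, note that $(\mu_k)$ is eventually monotone and that $\sum\mu_k=\infty$ is necessary.

(ii) For the weights described before (1.3), we have $D_k=k$. Also, $W_{kl}=1$ if $k,l$ are consecutive occurrences of $\frac12$, and $W_{kl}=0$ otherwise. This gives sufficiency. Rotation by $2\theta$ multiplies norms by $|\cos(n_j\theta)|$ at step $j$, which gives necessity. $\square$

**Failure of asymptotic regularity.** Write $S_n:=\frac12(I+T^n)$, and call $n$ its *lag*. We construct a mapping for which averaging infinitely often with lag $2$, and infinitely often with odd lags, does not reduce the residual to zero.

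The squares of the coordinates will move like mass under a Markov chain. In each stage, the mass forms pulses on rings of odd length. A small *flag* would let the pulses circulate, which forces near-periodicity with an odd period. In its absence, gates drain the pulses into the next stage. Draining raises the flag, and averaging lowers it again at negligible cost.

*The mapping.* Stage $i\ge1$ has parameters

$$\alpha:=2^{-i}\alpha_0,\qquad P:=\lceil\alpha^{-4}\rceil,\qquad\eta:=\alpha/P,\qquad\beta:=4/(\alpha P),$$

where $\alpha_0\le\frac14$ is a small positive constant fixed later. We suppress the stage index and mark objects of the next stage with $+$. For each $p=1,\dots,P$, the stage contains:

- two reservoir sites $r_p$ and $r_p'$;
- a ring of sites $(p,j)$, $j\in\mathbb Z/N\mathbb Z$;
- a flag site $f_p$.

Let $H$ be the $\ell^2$ space on the sites of all stages, with unit vectors $\mathbf e[\cdot]$.

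The *gate* map $G$ applies Lemma 2.4, with parameter $\lambda_p$, to the coordinates at $(p,0)$ and $f_p$, for every $p$ and every stage. It stores the distance in an extra coordinate $o_p$ and leaves all other coordinates unchanged. The stochastic matrix $Q$ has the following transitions.

- The site $(p,j)$ goes to $(p,j+1)$.
- The site $r_p$ goes to $r_p'$. The site $r_p'$ goes to $(p,1-t_p-L)$ with probability $\varepsilon_p$, and to $r_p$ otherwise.
- The site $f_p$ goes to $f_{p+1}$ with probability $\omega_p$, and stays otherwise. Here $\omega_P=0$.
- The coordinate $o_p$ goes to each of $r_1^+,\dots,r_{P^+}^+$ with equal probability.

Set $T:=\Gamma_Q\circ G$. By Lemmas 2.3 and 2.4, $T$ is nonexpansive and norm-preserving, so $T0=0$.

*The parameters.* We choose them stage by stage. Set $t_1:=0$ and take $0<\varepsilon_1\le\eta^2$, subject also to (3.16) for the preceding stage, if there is one. For $p=1,\dots,P$ in turn, choose an integer $K_p$ and define $t_p'$ by

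$$(1-\varepsilon_p)^{K_p}\le\eta^2,\qquad t_p':=t_p+2K_p. \tag{3.14}$$

If $p<P$, choose next $\omega_p>0$, then an even $n_p\ge2$, and then $\varepsilon_{p+1}\in(0,\varepsilon_p]$, so that

$$t_p'\sqrt{\omega_p}\le\eta,\qquad(1-\omega_p)^{n_p}\le\eta^2,\qquad n_p\sqrt{\varepsilon_{p+1}}\le\eta. \tag{3.15}$$

Set $t_{p+1}:=t_p'+n_p$. After step $P$, put $L:=2\max_pK_p$, take an odd $N>L+2t_P'$, and require

$$t_P'\sqrt{\varepsilon_1^+}\le\eta. \tag{3.16}$$

Finally, set $v_{p,k}:=(\varepsilon_p(1-\varepsilon_p)^k/P)^{1/2}$ and $\lambda_p:=2v_{p,0}/\alpha$. Summing a geometric series gives

$$\lambda_p\sum_{k\ge0}v_{p,k}\le\frac{4v_{p,0}^2}{\alpha\varepsilon_p}=\beta. \tag{3.17}$$

The stage starts from the unit vector $\xi:=P^{-1/2}\sum_p\mathbf e[r_p]$. All constants in $O(\cdot)$ below are absolute.

**Lemma 3.8.** Apply to $\xi$, in the order listed, the maps

$$S_2,\ T^L,\ S_N,\ \ T^{2K_1},S_{n_1},T^{n_1},\ \dots,\ T^{2K_{P-1}},S_{n_{P-1}},T^{n_{P-1}},\ \ T^{2K_P}. \tag{3.18}$$

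The result is $\xi^++O(\alpha)$. Moreover, if $v$ is the input of a map $S_n$ or $T^n$ in this list, then $\|T^nv-T^{n+1}v\|\ge\sqrt2-O(\alpha)$.

*Proof.* All the maps are nonexpansive. We may therefore replace vectors by nearby model vectors and add up the errors. Define the *pulses*

$$\pi_p(t):=\sum_{0\le k<K_p}v_{p,k}\,\mathbf e[(p,\,t-t_p-1-2k)],\qquad y_1:=\sum_p\pi_p(0).$$

*Step 1: loading the rings.* We have $\|T^2\xi-\xi\|\le\sqrt{2\varepsilon_1}=O(\eta)$. During $L$ steps from $\xi$, no mass reaches a site $(p,0)$. The amplitude $v_{p,k}$ enters ring $p$ at step $2k+2$. By (3.14), $T^L\xi=y_1+O(\eta)$ and $1-\eta^2\le\|y_1\|^2\le1$.

*Step 2: the odd lag.* Consider the orbit of $y_1+\alpha\mathbf e[f_1]$. A particle starting at $f_1$ is at $f_p$ throughout $[t_p,t_p']$ if its holding time at each $f_q$, $q<p$, is at most $n_q$ and its holding time at $f_p$ exceeds $t_p'$. By (3.15), this fails with probability at most $P\eta\le\frac14$.

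Thus, as long as $G$ has changed nothing, the amplitude at $f_p$ is at least $\alpha/2$ during $[t_p,t_p']$. In the first $N$ steps, pulse $p$ meets $(p,0)$ only in that interval, and its amplitudes are at most $v_{p,0}=\lambda_p\alpha/2$. By induction, $G$ changes nothing during these $N$ steps.

The pulses therefore return to $y_1$, while the flag part keeps norm $\alpha$. Nonexpansiveness gives $\|T^Ny_1-y_1\|\le2\alpha$. In particular, $S_Ny_1=y_1+O(\alpha)$.

*Step 3: draining the rings.* Write $h(p,t,\zeta):=\sum_{q\ge p}\pi_q(t)+\zeta\xi^+$ for $\zeta\ge0$. We construct model vectors

$$y_p=h(p,t_p,\zeta_p)+b_p\mathbf e[f_p]+g_p$$

with $\|y_p\|\le1$ and $0\le b_p\le3\beta$. Here $g_p\ge0$ is supported on the sites $(q,j)$ with $q<p$ and $1\le j\le2t_p$, and

$$\|h(p,t_p,\zeta_p)\|^2\ge1-\eta^2-20(p-1)\beta^2. \tag{3.19}$$

The vector $y_1$ has this form. The choice of $N$ ensures that $g_p$ never returns to a gate in what follows.

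First apply $T^{2K_p}$ to $y_p$. By Lemma 2.3(ii), (3.15) and (3.16), replacing $\omega_p$ and all $\varepsilon_q^+$ by $0$ changes the result by $O(\eta)$. With this replacement, only gate $p$ acts, and all of pulse $p$ passes it. By (2.1) and (3.17), the flag rises to some $b'\le b_p+\beta\le4\beta$. The part of the pulse that stays on the ring has squared norm at most

$$\sum_k(4\beta\lambda_p)v_{p,k}\le4\beta^2.$$

Gate $p$ receives mass only at odd times. Its output therefore reaches the sites $r_q^+$ at even times, in equal shares, and merges with $\zeta_p\xi^+$. The result has the form

$$y_p'=h(p+1,t_p',\zeta_{p+1})+b'\mathbf e[f_p]+g',$$

with $g'$ supported on the sites $(q,j)$ with $q\le p$ and $1\le j\le2t_p'$. Since $\|y_p'\|=\|y_p\|$, the squared norm of the $h$-part has fallen by at most $4\beta^2+16\beta^2=20\beta^2$.

If $p<P$, next apply $S_n$ and $T^n$, where $n=n_p$. We may replace $\omega_{p+1}$ and all $\varepsilon_q^+$ by $0$, again at a cost of $O(\eta)$. In $n$ steps from $y_p'$, no gate acts. The reservoir part returns to itself because $n$ is even. By (3.15), the flag becomes $b'\mathbf e[f_{p+1}]+O(\eta)$.

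The amplitudes $v_{q,k}$ decrease in $k$, so $\|\pi_q(t+2)-\pi_q(t)\|^2\le2v_{q,0}^2$. Hence the pulses with $q>p$ together move by at most $n\sqrt{\varepsilon_{p+1}}\le\eta$. It follows that

$$S_ny_p'=h(p+1,t_p',\zeta_{p+1})+\tfrac{b'}2\big(\mathbf e[f_p]+\mathbf e[f_{p+1}]\big)+g''+O(\eta),$$

where $g''$ is the average of $g'$ and its shift by $n$.

Apply $T^n$ to this model vector. The two flag masses add, so up to $O(\eta)$ we obtain a vector $y_{p+1}$ with

$$b_{p+1}=b'/\sqrt2\le3\beta.$$

Its remainder $g_{p+1}$ is the shift of $g''$ by $n$. The support condition, the bound $\|y_{p+1}\|\le1$ and (3.19) all persist.

*Step 4: conclusion.* The accumulated error is $O(\alpha+P\eta)=O(\alpha)$. Since $P\beta^2\le16\alpha^2$, every $h$-part above has squared norm $1-O(\alpha^2)$. The rest of each model vector is orthogonal to its $h$-part, so it is $O(\alpha)$. The final $h$-part is $\zeta_{P+1}\xi^+$, which proves the first assertion.

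Each vector $T^nv$ in the second assertion is within $O(\alpha)$ either of $h=\xi$ or of one of these vectors $h=h(p,t,\zeta)$. In the latter case $t$ is even, and all pulses in $h$ lie on odd sites strictly between $-N$ and $0$. In both cases $h$ and $Th$ have disjoint supports. Hence $\|h-Th\|=\sqrt2\|h\|$, and the assertion follows. $\square$

**Theorem 3.9.** There are weights $(\gamma_k)\subset(0,1)$ satisfying Assumption 3.1, a nonexpansive $T:\ell^2\to\ell^2$ with $T0=0$, and a unit vector $x_0=s_0$, such that Algorithm 3.2 converges weakly to a fixed point and

$$\|x_k-Tx_k\|\ge1\quad\text{for every }k\ge0.$$

*Proof.* We first use weights in $\{0,\frac12,1\}$. The block consisting of $n$ zeros, one $1$ and $n-1$ zeros sends the pair $(v,v)$ to $(T^nv,T^nv)$. Replace the first zero of this block by $\frac12$, and precede the block by $n'$ zeros. The new block sends $(v,v)$ to $(T^nS_{n'}v,T^nS_{n'}v)$.

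In (3.18), every averaging map is followed by a positive power of $T$. We can therefore realize the lists (3.18) for stages $1,2,\dots$ in succession, starting with $x_0=s_0$ equal to the vector $\xi$ of the first stage.

For these weights, the series (3.1) is $\sum\sin^2(n\theta)$, taken over all lags used except the first. The lag $2$ occurs infinitely often, which gives divergence for $\theta\ne\pi/2$. The odd lags $N$ give divergence for $\theta=\pi/2$.

By Lemma 3.8 and nonexpansiveness, the errors from all stages add up to $O(\alpha_0)$. Every $x_k$ has the form $T^jv$ with $0\le j\le n$, where $v$ is the input of a map $S_n$ or $T^n$ in one of the lists. Residuals do not increase along orbits, so

$$\|x_k-Tx_k\|\ge\|T^nv-T^{n+1}v\|\ge\sqrt2-O(\alpha_0).$$

Fix $\alpha_0$ so that the right side is at least $\frac54$.

Finally, choose $\gamma_k'\in(0,1)$ with $\sum_k|\gamma_k'-\gamma_k|\le\frac1{16}$. Consider any nonexpansive mapping that fixes $0$, and any pair of points in the unit ball at time $j$. Changing the weights moves each later iterate by at most $2\sum_{k\ge j}|\gamma_k'-\gamma_k|$.

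With $j=0$, this shows that the residuals remain at least $1$. Applied to nontrivial rotations with $j\to\infty$, it shows that all their trajectories still tend to $0$. By Lemma 3.3, $(\gamma_k')$ satisfies Assumption 3.1, and Theorem 3.6 gives weak convergence. $\square$

## 4. CONCLUSION

In Hilbert spaces, plane rotations determine exactly which weights make the anchor-free exchange iteration converge weakly from every starting index, and (3.1) states the answer explicitly. The same condition does not force the residuals to vanish. Any such example must be infinite-dimensional, since in finite dimensions Theorem 3.6 gives strong convergence. We have not determined which weights guarantee asymptotic regularity for all nonexpansive mappings with a fixed point.
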